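# On robust nonexistence of subgame perfect Nash equilibria in games with two leaders

Claude

*Autonomous unpublished manuscript*

**Abstract**

Subgame perfect Nash equilibria (SPNEs) of one-leader Stackelberg games can be sought by regularizing the follower's problem and correcting the limit strategy at one point. We show that with two simultaneous leaders there may be no equilibrium to construct, throughout an open set of games. In our first example, the leaders choose from intervals and the follower solves a linear program in two variables. There is no SPNE with mixed strategies for the leaders and a pure strategy for the follower. This persists under all $C^1$-small changes of the data that keep the follower's problem linear. Our second example has two players and three stages, with intervals of actions at the first stage and finite sets afterwards. It has no SPNE even in behavior strategies, and this persists under every $C^1$-small perturbation of all payoffs. Thus, without public randomization, existence of SPNEs is not a generic property of smooth dynamic games, even with two players.

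**Keywords:** Subgame perfect Nash equilibrium; multi-leader Stackelberg game; generic existence; linear programming; perturbation.

## 1 Introduction

In a Stackelberg game, a follower responds to an action that he has observed. When he has several best replies, an SPNE must break his ties in a way that leaves the first stage with a solution. Caruso, Ceparano and Morgan [2] give a method for doing this with one leader. They perturb the game so that the follower's reply is unique and, assuming convergence, correct the limit strategy at a single point. Their method covers the Tikhonov and entropic regularizations of [11, 10], and they propose its extension to dynamic games as a next step.

Any such extension requires the unperturbed game to have an SPNE. The literature on this issue has two strands.

**Existence results.** Deterministic continuous games of perfect information have pure SPNEs [5, 8]. With simultaneous leaders, pure equilibria may fail to exist [12], so the leaders must be allowed to mix. Simon and Zame [13] then guarantee existence with one follower, provided that he too may randomize. For general continuous games with observed actions, Harris, Reny and Robson [6] obtain existence by adding public randomization, and He and Sun [7] by assuming atomless chance moves.

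**Nonexistence examples.** These devices cannot always be dropped, as shown in [6] and, for perfect information games with chance moves, in [9]. However, the basic example of [6] rests on an exact coincidence. Two second-stage players switch actions at the same value of one first-stage action, whatever the other first-stage player does. A small shift of the payoffs removes this coincidence. One could therefore hope that generic smooth games have SPNEs, and that perturbation methods construct them.

We show that this hope fails. Our contributions are the following.

- In the class of games with two leaders and a follower solving a planar linear program, there is a $C^1$-open set of games with no SPNE in which the follower's strategy is pure (Theorem 2.1).
- There is a two-player, three-stage game with affine payoffs such that no $C^1$-close game has an SPNE, even if both players randomize at every stage (Theorem 2.2). Every proper subgame is finite, and so has an SPNE.
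- In the first example, every vanishing strictly concave regularization selects the same actions for the leaders, but the follower's action remains random in the limit (Proposition 4.1).

We are not aware of an earlier nonexistence example in behavior strategies that is stable under all smooth perturbations of the payoffs.

The mechanism is as follows. A linear program becomes totally indifferent where its objective vector vanishes. With two leaders, this amounts to two equations in two unknowns, so the point of indifference and the sectors around it survive perturbation. Measuring actions from that point, we let a leader earn a little by choosing far more than her rival, and a lot by choosing about a third as much. Undercutting drives both leaders to the point of indifference, where no single reply satisfies both. The undercutting idea is that of the traveler's dilemma [1]. For Theorem 2.2 we also use the classical representation of a linear program by a matrix game [3].

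The paper is organized as follows. Section 2 states the results and proves a nonexistence criterion. Section 3 constructs the games. Section 4 discusses regularization and the scope of the results.

## 2 Nonexistence of SPNEs

All players maximize. At the first stage, leaders 1 and 2 simultaneously choose $x_1,x_2\in[-1,1]$, and $x=(x_1,x_2)\in A:=[-1,1]^2$ is publicly observed. The indices $i,j$ always satisfy $\{i,j\}=\{1,2\}$.

### 2.1 Preliminaries on games and perturbations

For a function $f$ on a compact convex set, let $\|f\|:=\sup|f|+\operatorname{Lip}(f)$. For smooth functions this is the $C^1$ norm. Openness always refers to this norm.

A bounded Borel function $U\colon A\to\mathbb R^2$ defines a game between the leaders. By an *equilibrium of $U$* we mean a mixed Nash equilibrium $(\mu_1,\mu_2)$ of that game.

*Two-leader Stackelberg games.* After observing $x$, the follower chooses $y\in\mathcal K(x)$. The payoffs are $J^1,J^2,J^F$, and $\mathcal B(x):=\arg\max_{\mathcal K(x)}J^F(x,\cdot)$. An *SPNE* is a triple $(\mu_1,\mu_2,\varphi)$, with $\varphi$ Borel, such that

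- (SG1) $\varphi(x)\in\mathcal B(x)$ for every $x\in A$;
- (SG2) $(\mu_1,\mu_2)$ is an equilibrium of $U$, where $U_i(x):=J^i(x,\varphi(x))$.

In a *randomized SPNE*, $\varphi(x)$ is instead a probability on $\mathcal B(x)$ and $U$ is the expected payoff.

Let $T$ be the triangle with vertices $(-1,-1)$, $(15,-1)$, $(-1,15)$. Let $\mathcal L$ be the class of games with

$$J^F(x,y)=\langle c(x),y\rangle,\qquad \mathcal K(x)=\{y\in T\mid h_k(x,y)\le0,\ k=1,\dots,5\},$$

where each $h_k$ is affine in $y$ and the data $c,h_k,J^1,J^2$ are Lipschitz on $A$ or $A\times T$.

*Games with a finite continuation.* Here the leaders are the only players. After the first stage they play on a fixed finite tree with observed actions, and each terminal payoff is a Lipschitz function of $x$. An *SPNE* is a pair of Borel behavior strategies inducing a Nash equilibrium in every subgame. In particular, its first-stage strategies form an equilibrium of the continuation payoff function $U$.

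### 2.2 Main results and a nonexistence criterion

**Theorem 2.1.** *There is a nonempty open set $\mathcal O\subseteq\mathcal L$, containing games with polynomial data, such that every $\Gamma\in\mathcal O$ satisfies Slater's condition and*

*(i) $\Gamma$ has no SPNE;*

*(ii) there is a point $w\in A$ such that, in every randomized SPNE, the leaders play $w$ and $\varphi(w)$ is not a point mass.*

**Theorem 2.2.** *There are a two-player game $G$ with a finite continuation and a number $\delta>0$ with the following properties.*

*(i) $G$ has three stages and no chance moves, and its terminal payoffs are affine in $x$.*

*(ii) No game obtained from $G$ by adding to each terminal payoff a function of norm at most $\delta$ has an SPNE.*

So, on this tree, the games with an SPNE are not dense in the $C^r$ topology for any $1\le r\le\infty$. Among polynomial payoffs of degree at most $d$, for any $d\ge1$, nonexistence holds on a set of positive Lebesgue measure.

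Both theorems follow from one criterion. Consider these closed cones of $\mathbb R^2$, **each with the origin removed**:

$$\begin{aligned}
O_i&=\{\xi_i\ge0,\ \xi_i\ge5\xi_j\}, & H_i&=\{\xi_j\ge0,\ \xi_i\ge\tfrac23\xi_j\},\\
P_i&=\{0.3\,\xi_j\le\xi_i\le0.4\,\xi_j\}, & N_i&=\{\xi_i\le0=\xi_j\},\qquad N=\{\xi_1\le0,\ \xi_2\le0\}.
\end{aligned}$$

Put $\gamma:=0.999$.

**Proposition 2.3.** *Let $w\in\operatorname{int}A$, and let $U\colon A\to\mathbb R^2$ be bounded and Borel. In the coordinates $\xi=x-w$, assume for $i=1,2$ that*

- *(C1) $U_i\ge-1$ everywhere;*
- *(C2) on $O_i$, $U_i\ge\gamma$ and $U_i$ is strictly decreasing in $\xi_i$;*
- *(C3) $U_i\le2$ on $H_i$ and $U_i\ge199$ on $P_i$;*
- *(C4) $U_i<\gamma$ on $N_i$, and $U_1+400\,U_2<401\gamma$ on $N$.*

*If $U$ has an equilibrium, then the leaders play $w$ with probability one in it, and $U_1(w),U_2(w)\ge\gamma$.*

*Proof.* Write $U_i(s,v)$ for the payoff of $i$ when $\xi_i=s$ and $\xi_j=v$. Let $(\mu_1,\mu_2)$ be an equilibrium and set $W_i(s):=\int U_i(s,v)\,d\mu_j(v)$. Then $\mu_i$-almost every $s$ maximizes $W_i$.

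*Step 1: positive actions are not played.* Let $m$ be the largest point of the union of the two supports, and let it belong to the support of $\mu_i$. Suppose $m>0$. Then $\mu_i([\frac23m,m])>0$. Fix $s\in[\frac23m,m]$. We claim that

$$\int_0^s\big[U_i(r,v)-U_i(s,v)\big]\,dr>0\qquad\text{for every action }v\le m.\tag{1}$$

If $v\le0$, all the points $(r,v)$ with $0<r\le s$ lie in $O_i$, and (1) follows from (C2).

If $v>0$, then $s\ge\frac23v$, so $U_i(s,v)\le2$ by (C3). Hence the integrand is

- at least $-3$ everywhere, by (C1);
- nonnegative when $5v\le r\le s$, by (C2);
- at least $197$ on $[0.3v,0.4v]\subseteq[0,s]$, by (C3).

The integral is therefore at least $19.7v-15v>0$.

Integrating (1) with respect to $\mu_j$ gives $\frac1s\int_0^sW_i(r)\,dr>W_i(s)$. So no $s\in[\frac23m,m]$ is a best reply, a contradiction. Thus both supports lie in $(-\infty,0]$. By (C2), any positive action now yields at least $\gamma$, so both equilibrium payoffs are at least $\gamma$.

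*Step 2: negative actions are not played.* Suppose $\mu_i(\xi_i<0)>0$. For $\mu_i$-almost every $s<0$, we have $W_i(s)\ge\gamma>U_i(s,0)$. Hence $\mu_j(\xi_j<0)>0$, and the mean of $U_i(s,\cdot)$ conditional on $\xi_j<0$ is at least $\gamma$. The same argument now applies to $j$. Conditional on $\{\xi_1<0,\ \xi_2<0\}$, both $U_1$ and $U_2$ therefore have mean at least $\gamma$. This contradicts (C4).

So the leaders play $w$, and $U_i(w)\ge\gamma$ by Step 1. □

## 3 A suitable class of games

### 3.1 A linear program with stable sectors

Let $h_k^0(y):=\langle n_k,y\rangle-b_k$, where

| $k$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $n_k$ | $(4,1)$ | $(2,1)$ | $(1,2)$ | $(1,4)$ | $(-1,-1)$ |
| $b_k$ | $32$ | $18$ | $18$ | $32$ | $-8$ |

The set $Y:=\{y\mid h^0_k(y)\le0\text{ for all }k\}$ is a pentagon contained in $\operatorname{int}T$. Define the *level* $\tau(y):=25-3y_1-y_2$. The vertices of $Y$ are

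| vertex | $(8,0)$ | $(7,4)$ | $(6,6)$ | $(4,7)$ | $(0,8)$ |
|---|---|---|---|---|---|
| active constraints | $5,1$ | $1,2$ | $2,3$ | $3,4$ | $4,5$ |
| level | $1$ | $0$ | $1$ | $6$ | $17$ |

Thus $\tau(Y)=[0,17]$. For each cone $R$ of Section 2.2, let $I(R)$ be the set of levels of the points that maximize $\langle\xi,\cdot\rangle$ over $Y$ for some $\xi\in R$. Comparing the cones with the normals $n_k$ gives

| $R$ | $O_1,\ N_2$ | $O_2,\ N_1$ | $P_1$ | $P_2$ | $H_1$ | $H_2,\ N$ |
|---|---|---|---|---|---|---|
| $I(R)$ | $\{1\}$ | $\{17\}$ | $\{6\}$ | $\{0\}$ | $[0,1]$ | $[1,17]$ |

Now consider maps $c,\nu_k\colon A\to\mathbb R^2$ and functions $h_k$, affine in $y$, such that

$$\|c-\mathrm{id}\|\le\rho,\qquad\|\nu_k-n_k\|\le\rho,\qquad\|h_k-h_k^0\|\le\rho.\tag{2}$$

For $x\in A$, consider the system in $(y,\lambda)\in T\times\mathbb R^5_+$

$$h_k(x,y)\le0,\qquad\lambda_kh_k(x,y)=0\quad(k=1,\dots,5),\qquad c(x)=\sum_k\lambda_k\nu_k(x).\tag{3}$$

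When $\nu_k=\nabla_yh_k$, these are the optimality conditions of a linear program. Section 3.3 needs general $\nu_k$.

**Lemma 3.1.** *For every $\eta>0$ there is $\rho>0$ such that, under (2), $c$ has a unique zero $w$, which lies in $\operatorname{int}A$, and every solution of (3) satisfies:*

*(i) $\operatorname{dist}(\tau(y),[0,17])\le\eta$;*

*(ii) $\operatorname{dist}(\tau(y),I(R))\le\eta$ if $x-w\in R$;*

*(iii) the support of $\lambda$ is $\{5,1\}$ if $x-w\in O_1$, and is $\{4,5\}$ if $x-w\in O_2$.*

*Proof.* For $\rho<1$, the map $\mathrm{id}-c$ is a contraction from $A$ into $\operatorname{int}A$. Its fixed point is the unique zero $w$ of $c$, and

$$|c(x)-(x-w)|\le\rho\,|x-w|.\tag{4}$$

Suppose that one of (i)–(iii) fails along a sequence with $\rho_m\to0$, points $x^m$ and solutions $(y^m,\lambda^m)$. Passing to a subsequence, we may assume that $y^m\to y$ and that the support $K$ of $\lambda^m$ is constant. Then $y\in Y$, so the failing statement is not (i).

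We may therefore assume that $\xi^m:=x^m-w^m$ belongs to a fixed cone $R$, and that $\xi^m/|\xi^m|\to e\in R$. The constraints in $K$ are active at $y$, so the normals $(n_k)_{k\in K}$ are linearly independent. Divide the last equation of (3) by $|\xi^m|$ and use (4). It follows that $\lambda^m/|\xi^m|$ converges and that $e$ is a nonnegative combination of $(n_k)_{k\in K}$.

Hence $y$ maximizes $\langle e,\cdot\rangle$ on $Y$, so $\tau(y)\in I(R)$ and the failing statement is not (ii). Finally, $O_1$ lies in the open cone spanned by $n_5,n_1$, and $O_2$ in the open cone spanned by $n_4,n_5$. This forces $K$ to be the pair stated in (iii), a contradiction. □

We next attach payoffs to levels. Call a set-valued map $D\colon[0,17]\rightrightarrows\mathbb R^2$ with nonempty values and compact graph *admissible* if every $u\in D(\ell)$ satisfies

- (D1) $u_1,u_2\ge-\frac12$ and $u_1\le200$;
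- (D2) $u_1\le0$ or $u_2\le\frac12$;
- (D3) $u_1\le1$ if $\ell\le1$, and $u_2\le1.001$ if $\ell\ge1$;
- (D4) $u_2\ge200$ if $\ell=0$; $u_1\ge1$ if $\ell=1$; $u_1\ge200$ if $\ell=6$; $u_2\ge1$ if $\ell=17$.

Put $\theta:=10^{-4}$. Distances between payoff vectors are taken in the maximum norm.

**Lemma 3.2.** *Let $D$ be admissible, $w\in\operatorname{int}A$ and $U(x)=\widehat U(x)-\theta x$, with $\widehat U$ Borel. Assume that*

*(a) $\widehat U(x)$ is within $\theta$ of $\operatorname{conv}D([0,17])$ for all $x$, and within $\theta$ of $\operatorname{conv}D(I(R))$ when $x-w\in R$;*

*(b) $\widehat U_i$ has Lipschitz constant less than $\theta$ on $A\cap(w+O_i)$, for $i=1,2$.*

*Then $U$ satisfies (C1)–(C4). If, in addition, $\widehat U(w)$ is within $\theta$ of $D([0,17])$, then $U$ has no equilibrium.*

*Proof.* By (a), $U$ is within $2\theta$ of the indicated convex hulls. Using the table of the sets $I(R)$, we get (C1) from (D1), (C2) from (D4) and (b), and (C3) from (D3) and (D4).

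By (D2) and (D4), $u_1\le0$ on $D(17)$ and $u_2\le\frac12$ on $D(1)$. This gives the first part of (C4). On $D([1,17])$, conditions (D1)–(D3) give $u_1+400u_2\le400.4$. The second part of (C4) follows, since $400.4+802\theta<400.599=401\gamma$.

Under the additional assumption, (D2) gives $\min_iU_i(w)\le\frac12+2\theta<\gamma$, and Proposition 2.3 applies. □

### 3.2 The Stackelberg game

*Proof of Theorem 2.1.* Take a smooth $\omega\colon\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\omega(0)=1$, and set

$$f_1(\ell):=\omega(\ell-1)+200\,\omega(\ell-6),\qquad f_2(\ell):=200\,\omega(\ell)+\omega(\ell-17).$$

The map $D(\ell):=\{(f_1(\ell),f_2(\ell))\}$ is admissible. Let $\mathcal O$ consist of the games whose data are at distance less than $\rho$ from

$$c(x)=x,\qquad h_k=h_k^0,\qquad J^i(x,y)=f_i(\tau(y))-\theta x_i.$$

Polynomials are dense in $C^1$, so $\mathcal O$ contains games with polynomial data.

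For small $\rho$, a fixed interior point of $Y$ satisfies all constraints strictly, and $\mathcal K(x)\subseteq\operatorname{int}T$. By linear programming duality, each $y\in\mathcal B(x)$ is then part of a solution of (3) with $\nu_k=\nabla_yh_k$. The bounds (2) hold with $O(\rho)$ in place of $\rho$. Let $w$ be the zero of $c$.

Consider any randomized best reply $\varphi$, with resulting payoffs $U=\widehat U-\theta x$. For small $\rho$, Lemma 3.1(i)–(ii) and the continuity of $f_1,f_2$ give hypothesis (a) of Lemma 3.2. They also give its additional assumption whenever $\varphi(w)$ is a point mass.

On $w+O_i$, Lemma 3.1(iii) shows that the best reply is the unique solution $y(x)$ of a fixed pair of equations $h_k=h_l=0$. The coefficients of this system are within $O(\rho)$, in norm, of those of a constant nonsingular system. Hence $y(\cdot)$, and then $\widehat U_i$, has Lipschitz constant $O(\rho)$ there. So (b) holds for small $\rho$.

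These estimates are uniform in the game and in $\varphi$. Proposition 2.3 and Lemma 3.2 now give (ii), which implies (i). □

### 3.3 The three-stage game

A lottery between the levels $0$ and $6$ would satisfy both leaders at $w$. To make private randomization useless, we let $y$ be itself a mixed action at stage 3. Stage 2 then turns the *expected* level into payoffs in a nonlinear way.

Let $L:=20000$ and $\varepsilon>0$. The game $G_\varepsilon$ is as follows.

*Stage 1.* The players choose $x\in A$. The amount $\theta x_i$ is subtracted from every terminal payoff of player $i$ listed below.

*Stage 2.* Player 1 chooses a row and player 2 simultaneously chooses a column of the following table. The game ends unless (In, 0) is played.

| | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| In | go to stage 3 | $(0,\,-18.5L)$ | $(2,\,-1.8)$ | $(400,\,1.3)$ | $(0,\,5)$ |
| Out | $(1,\,-L)$ | $(-1,\,L)$ | $(1,\,0.1)$ | $(399,\,-0.1)$ | $(-1,\,-1)$ |

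*Stage 3.* Player 1 chooses a vertex $z$ of $T$ and player 2 simultaneously chooses $k\in\{0,\dots,5\}$. With $h_0^0:=0$, the payoffs are

$$\Big(\varepsilon\langle x,z\rangle-h_k^0(z),\quad L\big(19-\tau(z)\big)+h_k^0(z)\Big).\tag{5}$$

Let $M(\ell)$ be the stage-2 matrix game with the entry (In, 0) replaced by $(0,L(19-\ell))$. Let $D(\ell)$ be the set of its Nash equilibrium payoffs.

**Lemma 3.3.** *The map $D$ is admissible. The games $M(1)$ and $M(17)$ have unique equilibria. These use both rows and, respectively, the columns $\{0,2\}$ and $\{0,4\}$, all other columns being strictly worse.*

*Proof.* Fix $\ell\in[0,17]$ and an equilibrium. Let $p$ be the probability of In and $q_k$ that of column $k$. The advantage of In over Out is $1-2q_0$.

If $q_0>\frac12$, then $p=0$, against which column 1 is the only best reply. If $q_0<\frac12$, then $p=1$, against which column 0 is the only best reply. Both cases are contradictory. Thus $q_0=\frac12$ and $0<p<1$.

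Put $t:=20-1/p$. Column 0 gives player 2 the payoff $pL(t-\ell)$, and column $k\ge1$ gives $p\,g_k(t)$, where

$$g_1(t)=L(\tfrac12-t),\quad g_2(t)=\frac{1-t}{10},\quad g_3(t)=\frac{t-6}{10},\quad g_4(t)=t-14.$$

Let $g:=\max_kg_k$. Since column 0 and some other column are both played,

$$L(t-\ell)=g(t),\qquad u_1=2q_2+400q_3,\qquad u_2=\frac{g(t)}{20-t}.$$

Moreover, for $k\ge1$, $q_k>0$ requires $g_k(t)=g(t)$. The function $Lt-g(t)$ is strictly increasing, so $t$ is determined by $\ell$ and increases with it. Direct substitution gives

| $\ell$ | $t$ | only maximal $g_k$ | $(u_1,u_2)$ |
|---|---|---|---|
| $0$ | $1/4$ | $g_1$ | $(0,\ L/79)$ |
| $1$ | $1$ | $g_2$ | $(1,\ 0)$ |
| $6$ | $6$ | $g_3$ | $(200,\ 0)$ |
| $17$ | $17+3/(L-1)$ | $g_4$ | $(0,\ L/(L-2))$ |

This proves (D4) and the statements about $M(1)$ and $M(17)$. In general $\frac14\le t<18$, $g\ge-\frac14$ and $0\le u_1\le200$, which gives (D1).

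If $u_1>0$, then $g_2$ or $g_3$ is maximal. So $t\le15$ and $u_2\le0.9/5$, which gives (D2).

If $\ell\le1$, then $t\le1$, so $q_3=0$ and $u_1\le1$. If $\ell\ge1$, the convexity of $g$ and the equality $g(1)=0$ show that $u_2$ is at most its value at $\ell=17$. That value is less than $1.001$, which gives (D3).

Finally, the graph of $D$ is compact because the Nash correspondence is closed. □

*Proof of Theorem 2.2.* We show that $G=G_\varepsilon$ and $\delta=\varepsilon^2$ work for all small $\varepsilon$. Suppose that a game within $\varepsilon^2$ of $G_\varepsilon$ has an SPNE, with continuation payoffs $U=\widehat U-\theta x$.

Add $\theta x_i$ to all terminal payoffs of player $i$. This does not affect the equilibria of the subgame following $x$, and it turns $U$ into $\widehat U$. Let $E(x)$ be the resulting vector of terminal payoffs. Let $E^0$ be the constant vector given by the table and by (5) with $\varepsilon=0$. Then $\|E-E^0\|=O(\varepsilon)$. All estimates below are uniform in $x$, in the perturbation and in the SPNE.

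*Step 1: stage 3 solves (3).* Identify a mixed action of player 1 at stage 3 with its barycenter $y\in T$. Let $q$ be the mixed action of player 2.

With payoffs $E^0$, the equilibria are the saddle points of $\sum_kq_kh_k^0(y)$, which player 1 minimizes and player 2 maximizes. The value is $0$ and the optimal $y$ are the points of $Y$. Testing against an interior point of $Y$ shows that the only optimal $q$ has $q_0=1$.

By upper semicontinuity of the Nash correspondence, in the actual game $\operatorname{dist}(y,Y)$ and $1-q_0$ are $o(1)$ as $\varepsilon\to0$. So, for small $\varepsilon$, we have $y\in\operatorname{int}T$ and $q_0>0$, and the stage-3 payoffs are

$$\big(0,\ L(19-\tau(y))\big)+o(1).\tag{6}$$

Let $a_k(x)$ be the gradient in $y$ of player 1's payoff against column $k$. Let $h_k(x,y)$ be player 2's payoff from column $k$ minus her payoff from column 0. Set

$$c:=a_0/\varepsilon,\qquad\nu_k:=a_0-a_k,\qquad\lambda_k:=q_k/\varepsilon\quad(k=1,\dots,5).$$

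By (5), $\|a_0-\varepsilon\,\mathrm{id}\|$, $\|\nu_k-n_k\|$ and $\|h_k-h_k^0\|$ are $O(\varepsilon^2)$. Thus (2) holds with $\rho=O(\varepsilon)$.

Since $y$ is interior, $\sum_{k=0}^5q_ka_k=0$, which is the last equation of (3). Since $q_0>0$, player 2's optimality gives the other conditions of (3). Lemma 3.1 therefore applies. Let $w$ be the zero of $c$.

*Step 2: location of the payoffs.* By (6) and Lemma 3.1, the game played at stage 2 is within $o(1)$ of $M(\ell)$ for some $\ell\in[0,17]$. When $x-w\in R$, we can take $\ell\in I(R)$. These families of matrix games are compact. By upper semicontinuity, $\widehat U(x)$ is within $o(1)$ of $D([0,17])$ for every $x$, and within $o(1)$ of $D(I(R))$ when $x-w\in R$. So hypothesis (a) and the additional assumption of Lemma 3.2 hold for small $\varepsilon$.

*Step 3: the Lipschitz bound.* Let $x-w\in O_i$, and let $\{k,l\}$ be the pair in Lemma 3.1(iii). The stage-3 mixed actions solve

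$$h_k(x,y)=h_l(x,y)=0,\qquad q_k\nu_k(x)+q_l\nu_l(x)=a_0(x).$$

The coefficients of these two linear systems are linear functions of $E(x)$, and both systems are nonsingular at $E^0$. Hence the stage-3 mixed actions and payoffs are fixed smooth functions of $E(x)$ on a ball around $E^0$.

The stage-2 game is close to $M(1)$ if $i=1$, and to $M(17)$ if $i=2$. By Lemma 3.3 and upper semicontinuity, its equilibria have the supports listed in that lemma. They are then determined by the two indifference equations of a $2\times2$ game. These equations are nondegenerate, since each player's strict preference is reversed when the opponent switches action.

Thus $\widehat U_i(x)=\Phi_i(E(x))$ on $A\cap(w+O_i)$, where $\Phi_i$ is a fixed smooth function on a closed ball around $E^0$. Its Lipschitz constant in $x$ is $O(\varepsilon)$, so (b) holds for small $\varepsilon$.

By Lemma 3.2, $U$ has no equilibrium, a contradiction. □

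## 4 Concluding discussion

We first describe what the perturbation method does in the games of Theorem 2.1.

**Proposition 4.1.** *Let $\Gamma\in\mathcal O$. Let $\Gamma_n$ have the same action sets and continuous payoffs converging uniformly to those of $\Gamma$, with $J_n^F$ strictly concave in $y$. Then each $\Gamma_n$ has an SPNE. Along any sequence of such SPNEs, the leaders' strategies converge weakly to the point mass at $w$, and no limit point of the law of the follower's action is a point mass.*

*Proof.* By Slater's condition, $\mathcal K$ is continuous, so the follower's reply $\varphi_n$ in $\Gamma_n$ is a continuous function. The leaders then play a continuous game on compact sets, which has a mixed equilibrium [4].

The passage to the limit follows the idea of [13]. Along a subsequence, the law $\pi_n$ of the equilibrium play $(x,\varphi_n(x))$ converges to some $\pi$, and the equilibrium payoffs $V_i^n$ converge to some $V_i$. The measure $\pi$ is carried by the graph of $\mathcal B$, and its marginal on $A$ is a product $\mu_1\otimes\mu_2$. Disintegrating $\pi$ gives a randomized best reply $\varphi$, with payoffs $U$.

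For every continuous $\psi$ we have $\int\psi(x_i)(J_n^i-V_i^n)\,d\pi_n=0$. In the limit, $\int U_i(s,\cdot)\,d\mu_j=V_i$ for all $s$ outside a $\mu_i$-null Borel set $Z_i$. Fatou's lemma for weakly converging measures also gives, for every action $s$ of leader $i$,

$$V_i\ge\int\min_{y\in\mathcal B(s,x_j)}J^i(s,x_j,y)\,d\mu_j(x_j).$$

On $\{x_i\in Z_i,\ x_j\notin Z_j\}$, replace $\varphi$ by a Borel best reply that is worst for $i$. This leaves $\pi$ unchanged and produces a randomized SPNE. Theorem 2.1(ii) therefore applies to every limit point $\pi$. □

Thus, with two leaders, the corrected on-path action of [2] must in general be replaced by a lottery. Theorem 2.2 shows that, with a further stage, private lotteries are not enough either.

The follower in Theorem 2.1 has two variables. With one variable in a fixed interval and an affine coefficient $c$, existence is generic: the hypotheses of the next result then hold on an open dense set.

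**Proposition 4.2.** *Let $\mathcal K\equiv[0,1]$ and $J^F(x,y)=c(x)y$, with $c,J^1,J^2$ continuous and $c$ strictly monotone in each variable. Assume that $c$ does not vanish at the corners of $A$, and that $J^i(x,0)\ne J^i(x,1)$ for $i=1,2$ at every zero of $c$ on $\partial A$. Then the game has an SPNE.*

*Proof.* By [13], every bounded upper semicontinuous map $A\rightrightarrows\mathbb R^2$ with nonempty compact convex values has a Borel selection $U$ that admits an equilibrium $(\mu_1,\mu_2)$. Write $J=(J^1,J^2)$ and apply this to $x\mapsto\operatorname{conv}J(x,\mathcal B(x)\cap\{0,1\})$. The set $Z:=\{c=0\}$ meets each horizontal or vertical line at most once.

Let $x\in Z$ have both coordinates atoms. If $x_i$ is interior, arbitrarily small deviations let leader $i$ obtain either reply against $x_j$. Their effect against the rival's other actions tends to zero by dominated convergence. Hence $U_i(x)=\max\{J^i(x,0),J^i(x,1)\}$.

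If both coordinates are interior, then either the lottery at $x$ is degenerate or both leaders are indifferent between the two replies. If $x\in\partial A$, one coordinate is interior and its owner is not indifferent, so the lottery is degenerate. In all cases we can choose $\varphi(x)\in\{0,1\}$ with $J(x,\varphi(x))=U(x)$.

If $x\in Z$ and only $x_j$ is an atom, choose the endpoint that is worse for $i$. On the rest of $Z$ choose $0$, and off $Z$ choose the unique best reply. Compared with $U$, this raises the expected payoff of no action, and lowers it only for countably many actions of probability zero. So $(\mu_1,\mu_2,\varphi)$ is an SPNE. □

The results have three limits. First, robustness refers to the $C^1$ and finer topologies, not to the uniform one. Second, Theorem 2.1 keeps the follower's problem linear, and Proposition 4.1 shows that some restriction of this kind is necessary. Third, Theorem 2.2, which allows all payoffs to be perturbed and all players to randomize, uses three stages. We do not know whether two stages suffice for such a statement.

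## References

[1] K. Basu. "The traveler's dilemma: paradoxes of rationality in game theory". In: *Amer. Econ. Rev.* 84 (1994), pp. 391–395.

[2] F. Caruso, M. C. Ceparano, and J. Morgan. *On construction of subgame perfect Nash equilibria in Stackelberg games*. CSEF Working Paper 636, version of July 2023.

[3] G. B. Dantzig. "A proof of the equivalence of the programming problem and the game problem". In: *Activity Analysis of Production and Allocation*. Ed. by T. C. Koopmans. Wiley, 1951, pp. 330–335.

[4] I. L. Glicksberg. "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points". In: *Proc. Amer. Math. Soc.* 3 (1952), pp. 170–174.

[5] C. Harris. "Existence and characterization of perfect equilibrium in games of perfect information". In: *Econometrica* 53 (1985), pp. 613–628.

[6] C. Harris, P. Reny, and A. Robson. "The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization". In: *Econometrica* 63 (1995), pp. 507–544.

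[7] W. He and Y. Sun. "Dynamic games with (almost) perfect information". In: *Theor. Econ.* 15 (2020), pp. 811–859.

[8] M. Hellwig and W. Leininger. "On the existence of subgame-perfect equilibrium in infinite-action games of perfect information". In: *J. Econ. Theory* 43 (1987), pp. 55–75.

[9] E. G. J. Luttmer and T. Mariotti. "The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a comment". In: *Econometrica* 71 (2003), pp. 1909–1911.

[10] L. Mallozzi and P. M. Pardalos. "Entropic regularization in hierarchical games". In: *Operations Research Forum* 3 (2022).

[11] J. Morgan and F. Patrone. "Stackelberg problems: subgame perfect equilibria via Tikhonov regularization". In: *Advances in Dynamic Games*. Birkhäuser, 2006, pp. 209–221.

[12] J.-S. Pang and M. Fukushima. "Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games". In: *Comput. Manag. Sci.* 2 (2005), pp. 21–56.

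[13] L. K. Simon and W. R. Zame. "Discontinuous games and endogenous sharing rules". In: *Econometrica* 58 (1990), pp. 861–872.
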